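# On the Limits of Consistency Guarantees for Output Codes That Ignore Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An output code reduces a multiclass problem to binary problems, one for each column of a matrix with entries in $\{-1,0,+1\}$; a zero means that the column ignores that class. Suppose the binary problems are solved with a continuous strictly proper composite loss. For matrices without zeros, Ramaswamy et al. (2014) gave a linear-algebraic condition for consistency. We determine how far this kind of guarantee extends for the multiclass 0-1 loss, with the decoding left free. If all zeros lie in one row, consistency can be decided in polynomial time. If they lie in two rows, the problem is coNP-hard. In general it is complete for the universal theory of the reals, even with at most one zero per column. The last result comes from a universality theorem, which turns any Łojasiewicz inequality between integer polynomials on a simplex into the regret transfer bound of such a code. For the logistic, exponential and least-squares losses, it follows that every rational number in $(0,\frac12]$ is the optimal regret exponent of some consistent code. For these losses we also show that the worst optimal exponent among consistent codes on $n$ classes is $2^{-\Theta(n)}$.

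**Keywords:** Multiclass learning, output codes, calibration, regret transfer bounds, existential theory of the reals, Łojasiewicz inequalities.

## 1. Introduction

Many reductions from multiclass to binary classification train each binary learner on only some of the classes. All-pairs, trees of dichotomies and sparse random codes are examples. Allwein et al. (2000) describe such reductions by a code matrix $\mathbf M\in\{-1,0,+1\}^{n\times d}$. The $j$-th learner sees class $y$ with label $M_{yj}$, and does not see it at all if $M_{yj}=0$. A decoding then combines the $d$ outputs into a predicted class.

Ramaswamy et al. (2014) studied the statistical consistency of these methods when the learners minimize a strictly proper composite loss. Their general result (Theorem 6 there) concerns matrices without zeros: a consistent decoding exists if the columns of $\mathbf M$ and the all-ones vector span the columns of the loss matrix. They handle one matrix with zeros, all-pairs, by a separate argument. They also propose quantitative regret transfer bounds as a next step.

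Two improvements suggest themselves. One is a checkable condition that recognizes all consistent matrices, with or without zeros. The other is a bound on the multiclass regret by the square root of the surrogate regret, valid for all consistent matrices. We show that the first is impossible under standard complexity assumptions and that the second is false. Both obstructions appear for the 0-1 loss, for every choice of decoding, and for codes in which no learner ignores more than one class.

The reason is that a column with a zero estimates a *conditional* probability. Two label distributions look alike to such a column when they satisfy a bilinear equation, and we use these equations to do arithmetic.

### 1.1. Related Work

Beyond Ramaswamy et al. (2014), the closest work on consistency conditions is that of Khurana et al. (2025). They introduced *strong indirect elicitation*, which asks that distributions sharing a surrogate minimizer have the same optimal predictions. They proved it equivalent to calibration for differentiable surrogates with strongly convex components. That assumption fails for codes with zeros, since the loss of a class is constant in every coordinate that ignores it. Our Theorem 1 establishes their criterion in our setting, and its necessity proof adapts their perturbation argument. Our main results concern the difficulty of checking the criterion and the rates that it permits.

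Recovering class probabilities from binary estimates was studied by Hastie and Tibshirani (1998), Wu et al. (2004) and Huang et al. (2006). The decoding that we use is a variant of these coupling methods. Kumoi (2026) studies the consistency of a particular decoding for codes without zeros. We know of no earlier result on the complexity of deciding whether a given code has a consistent decoding.

Square-root regret bounds are known for one-vs-all and other codes without zeros (Nowak-Vila et al., 2019; Zhang et al., 2020). Frongillo and Waggoner (2021) showed that smooth, locally strongly convex surrogates cannot do better. Mao et al. (2024) showed that the square root is the exact rate for smooth margin-based, comp-sum and constrained losses under nondegeneracy conditions. We find that output codes built from the same binary losses have a dense set of rates.

Simulating arithmetic by geometric constraints goes back to von Staudt and Mnëv (1988). Mossé et al. (2024) showed that satisfiability of constraints on conditional probabilities is complete for the existential theory of the reals. Our setting adds three difficulties. The constraints only compare two unknown distributions, so they always have trivial solutions. We condition only on complements of single classes. Finally, the simulation must remain accurate for approximate solutions. Our reduction for two rows uses the hardness of quadratic programming with one negative eigenvalue (Pardalos and Vavasis, 1991), in a form based on an argument of Matsui (1996).

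### 1.2. Our Contributions

All results concern the 0-1 loss and continuous strictly proper composite binary surrogates. Results on rates also need a regularity condition, which the logistic, exponential and least-squares losses satisfy.

- **Universality.** Given integer polynomials $F$ and $\mathbf G=(G_1,\dots,G_r)$ on a simplex, we construct a code with at most one zero per column. It is consistent exactly when $\mathbf G=0$ implies $F=0$. It has a regret bound of exponent $\alpha\le\frac12$ exactly when $|F|=O(\|\mathbf G\|^{2\alpha})$ (Theorem 5).
- **Deciding consistency.** The problem is in P when the zeros lie in one row (Theorem 4), coNP-hard when they lie in two rows (Theorem 9), and $\forall\mathbb R$-complete in general (Theorem 8). Both hardness results hold with at most one zero per column.
- **Regret transfer.** Every consistent code on $n$ classes has a regret bound of exponent $2^{-O(n)}$, and for some codes no decoding does better than $2^{-\Omega(n)}$. Every rational in $(0,\frac12]$ occurs as an optimal exponent. For least-squares and at most one zero per column, no other number does (Theorem 10).

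**Organization.** Section 2 fixes notation. Section 3 gives the criterion and its tractable cases. Section 4 proves the universality theorem and derives its consequences. Section 5 lists open questions.

## 2. Preliminaries and Background

**Setup.** There are $n\ge2$ classes, and $\Delta_n$ is the probability simplex. We write $\mathbf e_y$ for a unit vector, $\mathbf 1_A$ for the indicator vector of $A\subseteq[n]$, and $p(A)=\sum_{y\in A}p_y$. For $\mathbf p\in\Delta_n$, let
$$\operatorname{top}(\mathbf p)=\operatorname{argmax}_y p_y,\qquad \operatorname{reg}(\mathbf p,t)=\max_y p_y-p_t .$$
These are the set of optimal predictions and the regret of predicting $t$ under the 0-1 loss.

**Binary Surrogates.** Fix partial losses $\phi_1,\phi_{-1}:\mathcal V\to[0,\infty]$ and a link $\lambda:[0,1]\to\mathcal V$. With $0\cdot\infty=0$, put
$$L(\eta,\hat\eta)=\eta\,\phi_1(\lambda(\hat\eta))+(1-\eta)\,\phi_{-1}(\lambda(\hat\eta)),\qquad B(\eta,\hat\eta)=L(\eta,\hat\eta)-L(\eta,\eta).$$
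We assume throughout that the partial losses are continuous, that $\lambda$ is a homeomorphism, and that the loss is strictly proper composite, so that $\eta$ is the unique minimizer of $L(\eta,\cdot)$. We identify a binary prediction $v$ with the probability $\lambda^{-1}(v)$.

We call the surrogate *regular* if the following two conditions hold.

- (R1) There is $c>0$ with $B(\eta,\hat\eta)\ge c(\eta-\hat\eta)^2$ on $[0,1]^2$.
- (R2) For each compact $I\subset(0,1)$ there is $C_I$ with $B(\eta,\hat\eta)\le C_I(\eta-\hat\eta)^2$ on $I^2$.

Condition (R1) is strong properness, which holds for the logistic, exponential and least-squares losses (Agarwal, 2014). They satisfy (R2) by smoothness. For least-squares, $B(\eta,\hat\eta)=4(\eta-\hat\eta)^2$.

**Codes and Calibration.** For column $j$ of $\mathbf M$, let $A_j=\{y:M_{yj}=1\}$ and $S_j=\{y:M_{yj}\ne0\}$. We assume $S_j\neq\emptyset$. When $p(S_j)>0$, let $\eta_j(\mathbf p)=p(A_j)/p(S_j)$. The code-based surrogate adds up the binary losses of the columns that do not ignore the label. Its regret at $\boldsymbol\eta\in[0,1]^d$ is therefore
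$$R(\mathbf p,\boldsymbol\eta)=\sum_{j:\,p(S_j)>0}p(S_j)\,B(\eta_j(\mathbf p),\eta_j).$$
We call $\mathbf M$ *calibrated* if some measurable map $\operatorname{decode}:[0,1]^d\to[n]$ satisfies
$$\inf\{R(\mathbf p,\boldsymbol\eta):\operatorname{decode}(\boldsymbol\eta)\notin\operatorname{top}(\mathbf p)\}>0\tag{1}$$
for every $\mathbf p\in\Delta_n$. This is equivalent to consistency: under every data distribution, vanishing excess surrogate risk forces vanishing excess 0-1 risk (Tewari and Bartlett, 2007; Ramaswamy et al., 2014, Theorem 1).

**Regret Exponents.** We say that $\mathbf M$ *admits exponent* $\alpha\in(0,1]$ if, for some decoding and some constant $C$,
$$\operatorname{reg}(\mathbf p,\operatorname{decode}(\boldsymbol\eta))\le C\,R(\mathbf p,\boldsymbol\eta)^\alpha\qquad\text{for all }\mathbf p,\boldsymbol\eta.\tag{2}$$
By Jensen's inequality, this is equivalent to the same bound between excess risks under all data distributions. The *optimal exponent* $\alpha(\mathbf M)$ is the supremum of the admitted exponents.

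Suppose that $\operatorname{top}(\mathbf p)=\{t\}$ and all $p(S_j)>0$. Then (2) forces $\operatorname{decode}(\boldsymbol\eta(\mathbf p))=t$, and hence
$$\operatorname{reg}(\mathbf q,t)\le C\,R(\mathbf q,\boldsymbol\eta(\mathbf p))^\alpha\qquad\text{for all }\mathbf q.\tag{3}$$
We use (3) to obtain limits that apply to every decoding.

**Complexity Classes.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence about integer polynomials over the reals. It contains NP. The class $\forall\mathbb R$ consists of their complements. We use the following $\exists\mathbb R$-complete problem, called ETR-INV (Abrahamsen et al., 2022): given equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$, decide whether they have a solution with all variables in $[\frac12,2]$.

## 3. A Consistency Criterion and Its Tractable Cases

### 3.1. General Code Matrices

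The following quantities measure how well the code distinguishes two distributions:
$$\omega_j(\mathbf p,\mathbf q)=q(A_j)\,p(S_j)-p(A_j)\,q(S_j),\qquad \delta(\mathbf p,\mathbf q)=\max_j|\omega_j(\mathbf p,\mathbf q)|\le1 .$$

One decoding will serve for all codes. Let $\rho(\mathbf p,\boldsymbol\eta)=\max_j|p(A_j)-\eta_j\,p(S_j)|$. Let $\hat{\mathbf p}(\boldsymbol\eta)$ be the lexicographically first minimizer of $\rho(\cdot,\boldsymbol\eta)$ on $\Delta_n$, and let $\operatorname{decode}^*(\boldsymbol\eta)$ be the first element of $\operatorname{top}(\hat{\mathbf p}(\boldsymbol\eta))$. This map is semialgebraic and can be computed by linear programming. Since
$$\omega_j(\mathbf p,\mathbf q)=\big(q(A_j)-\eta_jq(S_j)\big)p(S_j)-\big(p(A_j)-\eta_jp(S_j)\big)q(S_j),$$
we have
$$\delta(\hat{\mathbf p}(\boldsymbol\eta),\mathbf q)\le2\rho(\mathbf q,\boldsymbol\eta).\tag{4}$$

**Theorem 1** *A code matrix is calibrated if and only if $\delta(\mathbf p,\mathbf q)=0$ implies $\operatorname{top}(\mathbf p)=\operatorname{top}(\mathbf q)$. In that case $\operatorname{decode}^*$ satisfies (1).*

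**Proof** Suppose $\operatorname{decode}^*$ violates (1) at $\mathbf q$. Then there are $t\notin\operatorname{top}(\mathbf q)$ and a sequence $\boldsymbol\eta^m$ with $\operatorname{decode}^*(\boldsymbol\eta^m)=t$ and $R(\mathbf q,\boldsymbol\eta^m)\to0$. By continuity and strict properness, $\eta_j^m\to\eta_j(\mathbf q)$ whenever $q(S_j)>0$. Hence $\rho(\mathbf q,\boldsymbol\eta^m)\to0$. By (4), any limit point $\mathbf p$ of $\hat{\mathbf p}(\boldsymbol\eta^m)$ has $\delta(\mathbf p,\mathbf q)=0$. It also has $t\in\operatorname{top}(\mathbf p)$, so the condition fails.

Conversely, let some decoding satisfy (1), let $\delta(\mathbf p,\mathbf q)=0$, and let $t\in\operatorname{top}(\mathbf p)$. For $0<\epsilon<1$, the distribution $\mathbf p^\epsilon=(1-\epsilon)\mathbf p+\epsilon\mathbf e_t$ has the same support as $\mathbf p$, and $\operatorname{top}(\mathbf p^\epsilon)=\{t\}$. Put $\eta_j^\epsilon=\eta_j(\mathbf p^\epsilon)$ if $p(S_j)>0$. Otherwise put $\eta^\epsilon_j=\eta_j(\mathbf q)$, or $\frac12$ if this is undefined too.

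Then $R(\mathbf p^\epsilon,\boldsymbol\eta^\epsilon)=0$, so $\boldsymbol\eta^\epsilon$ is decoded to $t$. Since $\delta(\mathbf p,\mathbf q)=0$, we also have $R(\mathbf q,\boldsymbol\eta^\epsilon)\to0$ as $\epsilon\to0$. By (1), $t\in\operatorname{top}(\mathbf q)$. The reverse inclusion follows by symmetry. ∎

In particular, calibration does not depend on which of our binary surrogates is used. The criterion also has a quantitative form.

**Lemma 2** *Let the surrogate be regular and $\alpha\in(0,1]$. Suppose that for some $C$,*
$$\operatorname{reg}(\mathbf q,t)\le C\,\delta(\mathbf p,\mathbf q)^{2\alpha}\qquad\text{for all }\mathbf p,\mathbf q\in\Delta_n,\ t\in\operatorname{top}(\mathbf p).\tag{5}$$
*Then $\mathbf M$ admits exponent $\alpha$, using $\operatorname{decode}^*$.*

**Proof** By (R1) and (4), $R(\mathbf q,\boldsymbol\eta)\ge c\,\rho(\mathbf q,\boldsymbol\eta)^2\ge\frac c4\,\delta(\hat{\mathbf p}(\boldsymbol\eta),\mathbf q)^2$. Apply (5) with $\mathbf p=\hat{\mathbf p}(\boldsymbol\eta)$. ∎

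### 3.2. Code Matrices with Zeros in at Most One Row

From now on, $\mathbf w$ denotes $\mathbf q-\mathbf p$. Note that $\operatorname{reg}(\mathbf q,t)\le2\|\mathbf w\|_\infty$ for $t\in\operatorname{top}(\mathbf p)$. Without zeros, we recover the condition of Ramaswamy et al. (2014) and the familiar square-root rate.

**Corollary 3** *A matrix $\mathbf M\in\{\pm1\}^{n\times d}$ is calibrated if and only if $[\mathbf M,\mathbf 1_{[n]}]$ has rank $n$. It then admits exponent $\frac12$ for every regular surrogate.*

**Proof** Here $\omega_j=w(A_j)=\frac12\sum_yM_{yj}w_y$. If the rank is $n$, then $\|\mathbf w\|_\infty=O(\delta)$, so Theorem 1 and Lemma 2 apply. Otherwise, perturb the uniform distribution by a small nonzero vector in the left kernel. This changes $\operatorname{top}$ and leaves $\delta=0$. ∎

An efficient test survives if one class may be ignored. The proof is in Appendix A.

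**Theorem 4** *For code matrices whose zeros all lie in one row, calibration can be decided in polynomial time.*

The square-root rate can be lost with a single zero.

**Example 1** Consider
$$\mathbf M=\begin{bmatrix}+1&+1&0\\+1&-1&+1\\-1&+1&-1\\-1&-1&-1\end{bmatrix}.$$
If $\delta(\mathbf p,\mathbf q)=0$, the first two columns give $\mathbf w=\tau(1,-1,-1,1)$ and the third gives $\tau(p_3+p_4)=0$. Since $q_3,q_4\ge0$, this forces $\tau=0$. So $\mathbf M$ is calibrated.

Now take $\mathbf p=(\frac12,\frac12-\epsilon,0,\epsilon)$ and $\mathbf q=(\frac12-\epsilon,\frac12,\epsilon,0)$. They agree on the first two columns, while $\eta_3(\mathbf p)=1-2\epsilon$ and $\eta_3(\mathbf q)=1/(1+2\epsilon)$ differ by $O(\epsilon^2)$. For the logistic loss, $B(\eta,\hat\eta)\le(\eta-\hat\eta)^2/(\hat\eta(1-\hat\eta))$, so $R(\mathbf q,\boldsymbol\eta(\mathbf p))=O(\epsilon^3)$. As $\operatorname{reg}(\mathbf q,1)=\epsilon$, (3) gives $\alpha(\mathbf M)\le\frac13$. For least-squares it gives $\alpha(\mathbf M)\le\frac14$.

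## 4. Consistency of Codes with One Zero per Column

### 4.1. A Universality Theorem

Let $X_k=\{\mathbf x\in\mathbb R_+^k:\sum_ix_i=\frac1{16}\}$. A *polynomial system* consists of the following data.

- A set $\mathcal N$ of nonconstant monomials that contains $x_1,\dots,x_k$. Each $\mu\in\mathcal N$ of degree at least two comes with a factorization $\mu=\nu\nu'$, where $\nu,\nu'\in\mathcal N$. We call $\nu'$ a *second factor*.
- Polynomials $F$ and $\mathbf G=(G_1,\dots,G_r)$, each an integer combination of $1$ and members of $\mathcal N$.

Its *size* is $|\mathcal N|+r$ plus the total bit length of the nonzero coefficients.

**Theorem 5** *From a polynomial system of size $s$ one can construct, in polynomial time, a code matrix $\mathbf M$ with $O(s)$ rows, $O(s)$ columns and at most one zero per column, such that:*

*(a) $\mathbf M$ is calibrated if and only if $F(\mathbf x)=0$ for every $\mathbf x\in X_k$ with $\mathbf G(\mathbf x)=0$.*

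*(b) For every regular surrogate and every $\alpha\in(0,\frac12]$, $\mathbf M$ admits exponent $\alpha$ if and only if $|F|\le C\|\mathbf G\|^{2\alpha}$ on $X_k$ for some $C$.*

*The number of rows containing a zero is two plus the number of distinct second factors.*

The idea is to leave one line of distributions for each $\mathbf x\in X_k$ along which the code sees almost nothing. Movement along this line changes the gap between the two leading classes at a rate proportional to $F(\mathbf x)$. It changes the binary class probabilities at a rate proportional to $\|\mathbf G(\mathbf x)\|$.

**Columns and tests.** Let $g$ be a class or the symbol $\emptyset$, with $p_\emptyset=w_\emptyset=0$. The *column* $(A,g)$ is $+1$ on $A$, is $0$ on $g$, and is $-1$ on all other classes, including any added later. For $\mathbf c\in\mathbb Z^n$ whose support avoids $g$, define
$$T_g(\mathbf c)=(1-p_g)\,\mathbf c^\top\mathbf w+w_g\,\mathbf c^\top\mathbf p.\tag{6}$$
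The column $(A,g)$ has $\omega_j=T_g(\mathbf 1_A)$. The expression (6) is linear in $\mathbf c$ and linear in $\mathbf w$. It does not change if a multiple of $\mathbf w$ is added to $\mathbf p$.

We call a pair $(\mathbf c,g)$ a *test* and implement it by columns as follows. One *step* adds a new *auxiliary class* $y$ and its *defining column* $(\{y\}\cup A',g)$. Here $A'$ consists of classes in the support of $\mathbf c$ and earlier auxiliary classes of this test. Modulo the integer span of the vectors $\mathbf 1_{\{y\}\cup A'}$ of this test, we have $\mathbf e_y\equiv-\mathbf 1_{A'}$.

Thus one step negates a class, two steps copy a class or add two distinct classes, and four steps double a class. By binary expansion, $O(1+\sum_y\log(1+|c_y|))$ steps produce an auxiliary class $y^*$ with $\mathbf e_{y^*}\equiv\mathbf c$. We finish with the *closing column* $(\{y^*\},g)$. Linearity in $\mathbf c$ gives two properties.

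- (P1) $T_g(\mathbf c)=O(\delta(\mathbf p,\mathbf q))$.
- (P2) If $\omega_j=0$ for all defining columns of the test, then its closing column has $\omega_j=T_g(\mathbf c)$.

In such estimates, constants may depend on the code, but not on $\mathbf p$, $\mathbf q$ or $\mathbf x$.

**The code.** The main classes are $1,2,3,4,5$ and two further classes $a_\mu,b_\mu$ for each $\mu\in\mathcal N$. Classes 1 and 2 will compete for the lead, and class 3 will absorb leftover probability. For a polynomial $P=P_0+\sum_\mu P_\mu\,\mu$, put $\mathbf c_P=P_0\mathbf e_4-\sum_\mu P_\mu\mathbf e_{a_\mu}$. Let $H=16\sum_ix_i-1$. The matrix $\mathbf M$ implements the following tests, where $\mu$ ranges over $\mathcal N$.

| Test | Vector $\mathbf c$ | Ignored class $g$ |
|---|---|---|
| T1 | $\mathbf e_1+\mathbf e_2$; $\ \mathbf e_5-\mathbf e_4$; $\ \mathbf e_{b_\mu}-\mathbf e_4$ | $\emptyset$ |
| T2 | $4\mathbf e_4-5(\mathbf e_1+\mathbf e_2)$ | $5$ |
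| T3 | $12\mathbf e_5-17(\mathbf e_1+\mathbf e_2)$ | $4$ |
| T4 | $\mathbf e_{a_\mu}$ | $4$ |
| T5 | $16\mathbf e_{a_\mu}-\mathbf e_{b_\mu}+\mathbf e_4$ | $5$ |
| T6 | $\mathbf e_{a_\nu}-\mathbf e_{b_\mu}+\mathbf e_4$, for $\mu=\nu\nu'$ | $b_{\nu'}$ |
| T7 | $\mathbf c_H$; $\ \mathbf e_1-\mathbf c_F$ | $\emptyset$ |
| T8 | $\mathbf c_{G_1},\dots,\mathbf c_{G_r}$ | $\emptyset$ |

The claims about the size of $\mathbf M$ and the positions of its zeros are immediate. Class 3 is never ignored and belongs to no set $A_j$.

The first lemma shows that the code can only be misled along the intended lines.

**Lemma 6** *There is $C$ with the following property. Let $\mathbf p,\mathbf q\in\Delta_n$, $t\in\operatorname{top}(\mathbf p)$, $\delta=\delta(\mathbf p,\mathbf q)$ and $\tau=w_4$. Then either $\operatorname{reg}(\mathbf q,t)\le C\delta$, or $\tau\ne0$ and some $\mathbf x\in X_k$ satisfies*
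$$|\tau|\,\|\mathbf G(\mathbf x)\|\le C\delta,\qquad \operatorname{reg}(\mathbf q,t)\le2|\tau|\,|F(\mathbf x)|+C\delta .$$

**Proof** Since $\operatorname{reg}\le1$, we may assume that $\delta$ is smaller than any fixed positive constant. Write $\approx$ for equality up to $O(\delta)$. By (P1), every test has value $\approx0$. From T1,
$$w_1+w_2\approx0,\qquad w_5\approx\tau,\qquad w_{b_\mu}\approx\tau .$$
Put $m=p_1+p_2$ and $\kappa=p_5-p_4$. Substituting in (6), tests T2 and T3 give
$$\tau\big(4(1-\kappa)-5m\big)\approx0,\qquad \tau\big(12(1+\kappa)-17m\big)\approx0.\tag{7}$$
Taking linear combinations, we obtain $\tau(m-\frac34)\approx0$ and $\tau(\kappa-\frac1{16})\approx0$.

*Case 1: $\tau=0$ or $|m-\frac34|>0.01$.* Then $\tau\approx0$, so $w_g\approx0$ for every class $g$ that some column ignores. If such a class has $p_g\ge\frac34$, then $t=g$ and $q_g>\frac12$, so $\operatorname{reg}(\mathbf q,t)=0$.

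Otherwise $1-p_g\ge\frac14$ for all these classes. By (6), $\mathbf c^\top\mathbf w\approx0$ for every test, and $w(A_j)\approx0$ for every column. Now T4 gives $w_{a_\mu}\approx0$, T7 gives $w_1\approx0$, and T1 gives $w_2\approx0$. The defining columns give $w_y\approx0$ for each auxiliary class in turn. Finally $w_3\approx0$, because the coordinates of $\mathbf w$ sum to zero. Hence $\operatorname{reg}(\mathbf q,t)\le2\|\mathbf w\|_\infty=O(\delta)$.

*Case 2: $\tau\ne0$ and $|m-\frac34|\le0.01$.* Both distributions put mass at least $0.7$ on $\{1,2\}$, so all their most likely classes lie in this set. Therefore
$$\operatorname{reg}(\mathbf q,t)\le|w_1-w_2|\le2|w_1|+O(\delta).\tag{8}$$
Define $z_\mu=p_{a_\mu}/(1-p_4)\in[0,1]$ and $\tilde z_\mu=p_{b_\mu}-p_4$. As $1-p_4\ge0.7$, test T4 gives $w_{a_\mu}\approx-\tau z_\mu$. Tests T5 and T6 then give
$$-(1-p_5)\,16\tau z_\mu+\tau\big(16z_\mu(1-p_4)-\tilde z_\mu\big)=\tau(16\kappa z_\mu-\tilde z_\mu)\approx0,\tag{9}$$
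$$-(1-p_{b_{\nu'}})\,\tau z_\nu+\tau\big(z_\nu(1-p_4)-\tilde z_\mu\big)=\tau(z_\nu\tilde z_{\nu'}-\tilde z_\mu)\approx0.\tag{10}$$
Since $16\tau\kappa\approx\tau$, (9) gives $\tau\tilde z_\mu\approx\tau z_\mu$. Then (10) gives $\tau z_\mu\approx\tau z_\nu z_{\nu'}$.

The test $\mathbf c_H$ gives $\tau(\sum_iz_{x_i}-\frac1{16})\approx0$. Choose $\mathbf x\in X_k$ proportional to $(z_{x_i})_i$, or arbitrarily if this vector is zero. Then $\sum_i|x_i-z_{x_i}|=|\sum_iz_{x_i}-\frac1{16}|$, so $\tau z_{x_i}\approx\tau x_i$. By induction on the degree, $\tau z_\mu\approx\tau\mu(\mathbf x)$ for all $\mu\in\mathcal N$.

Consequently $\mathbf c_P^\top\mathbf w\approx\tau P(\mathbf x)$ for $P\in\{F,G_1,\dots,G_r\}$. Test T8 now gives $\tau\mathbf G(\mathbf x)\approx0$, and T7 gives $w_1\approx\tau F(\mathbf x)$. Together with (8), this proves the lemma. ∎

The second lemma shows that every intended line meets the simplex in a segment whose length is bounded below.

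**Lemma 7** *There are $\theta>0$ and a compact interval $I\subset(0,1)$ such that for each $\mathbf x\in X_k$ there exist $\mathbf p^-,\mathbf p^+\in\Delta_n$ with these properties:*

*(i) $p_1^\pm=\frac38\pm\theta F(\mathbf x)$ and $p_2^\pm=\frac38\mp\theta F(\mathbf x)$.*

*(ii) The closing column of the test $\mathbf c_{G_i}$ has $\omega_j(\mathbf p^-,\mathbf p^+)=2\theta G_i(\mathbf x)$ and $\eta_j(\mathbf p^\pm)\in I$.*

*(iii) All other columns have $\omega_j(\mathbf p^-,\mathbf p^+)=0$.*

**Proof** Let $\sigma=1/(20n)$. Define a point $\mathbf p$ and a direction $\mathbf v$ on the main classes other than 3 as follows.

| Class | $1$ | $2$ | $4$ | $5$ | $a_\mu$ | $b_\mu$ |
|---|---|---|---|---|---|---|
| $\mathbf p$ | $\frac38$ | $\frac38$ | $\sigma$ | $\sigma+\frac1{16}$ | $(1-\sigma)\mu(\mathbf x)$ | $\sigma+\mu(\mathbf x)$ |
| $\mathbf v$ | $F(\mathbf x)$ | $-F(\mathbf x)$ | $1$ | $1$ | $-\mu(\mathbf x)$ | $1$ |

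Give each auxiliary class mass $\sigma$, and give class 3 the remaining mass. The monomials are distinct, so $\sum_\mu\mu(\mathbf x)\le\sum_{l\ge1}16^{-l}=\frac1{15}$. Thus
$$p_3\ge\tfrac14-\tfrac1{16}-\tfrac2{15}-(n-3)\sigma\ge\sigma .$$

Choose $v_y$ for the auxiliary classes in order of creation, so that each defining column $(A,g)$ satisfies $(1-p_g)v(A)+v_gp(A)=0$. Then choose $v_3$ so that $\sum_yv_y=0$. Since $p_g\le\frac14$ for ignored classes, there is $K\ge1$, independent of $\mathbf x$, with $\|\mathbf v\|_\infty\le K$.

Put $\theta=\sigma/(2K)$ and $\mathbf p^\pm=\mathbf p\pm\theta\mathbf v$. These are distributions, because $p^\pm_{a_\mu}=(1-\sigma\mp\theta)\mu(\mathbf x)\ge0$ and all other coordinates are at least $\sigma/2$. Property (i) is clear.

Evaluate (6) at $\mathbf p$ with $\mathbf w=\mathbf v$. Tests T1, T4 and T7 vanish by substitution. The values of T2, T3, T5 and T6 are exactly the expressions in (7), (9) and (10), with $\tau=1$, $m=\frac34$, $\kappa=\frac1{16}$ and $z_\mu=\tilde z_\mu=\mu(\mathbf x)$. So they vanish too. The tests T8 have values $G_i(\mathbf x)$.

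Passing to the pair $(\mathbf p^-,\mathbf p^+)$ multiplies every value of (6) by $2\theta$. The claimed values of $\omega_j$ now follow from (P2). For a closing column of T8, $\eta_j(\mathbf p^\pm)$ is the mass of one auxiliary class, so it lies in $I=[\sigma/2,3\sigma/2]$. ∎

**Proof of Theorem 5** (a) Suppose $F$ vanishes on the zeros of $\mathbf G$ in $X_k$. If $\delta(\mathbf p,\mathbf q)=0$, Lemma 6 gives $\operatorname{top}(\mathbf p)\subseteq\operatorname{top}(\mathbf q)$, and equality follows by symmetry. By Theorem 1, $\mathbf M$ is calibrated. If instead $\mathbf G(\mathbf x)=0$ and $F(\mathbf x)\ne0$, the pair in Lemma 7 has $\delta=0$ and different most likely classes. So $\mathbf M$ is not calibrated.

(b) Suppose $|F|=O(\|\mathbf G\|^{2\alpha})$. In the second alternative of Lemma 6,
$$|\tau|\,|F(\mathbf x)|=O\big(|\tau|^{1-2\alpha}\delta^{2\alpha}\big)=O(\delta^{2\alpha}).$$
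Also $\delta\le\delta^{2\alpha}$. Hence (5) holds in both alternatives, and Lemma 2 applies.

Conversely, suppose $\mathbf M$ admits exponent $\alpha$, and let $F(\mathbf x)\ne0$. In Lemma 7, $\mathbf p^-$ has a unique most likely class $t$, and all $p^\pm(S_j)$ are positive. By (3) and (R2),
$$2\theta|F(\mathbf x)|=\operatorname{reg}(\mathbf p^+,t)\le C\,R(\mathbf p^+,\boldsymbol\eta(\mathbf p^-))^\alpha\le C\big(4C_I\theta^2\|\mathbf G(\mathbf x)\|^2\big)^\alpha .\qquad∎$$

**Example 2 (A code that fails only at irrational distributions)** Take $k=2$, $F=1$ and $G_1=512x_1^2-1$. The resulting code is not calibrated. Suppose $\delta(\mathbf p,\mathbf q)=0$ and $\operatorname{top}(\mathbf p)\ne\operatorname{top}(\mathbf q)$. Case 2 of Lemma 6 and test T4 then give
$$\frac{p_{a_{x_1}}}{1-p_4}=\frac{q_{a_{x_1}}}{1-q_4}=\frac1{16\sqrt2}.$$
By the first part of the proof of Theorem 1, $\operatorname{decode}^*$ therefore satisfies (1) at every rational distribution.

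### 4.2. Deciding Consistency

**Theorem 8** *Deciding whether a code matrix is calibrated is $\forall\mathbb R$-complete. This remains true for matrices with at most one zero per column.*

**Proof** By Theorem 1, $\mathbf M$ is not calibrated exactly when there are $\mathbf p,\mathbf q\in\Delta_n$ and $s,t\in[n]$ such that all $\omega_j(\mathbf p,\mathbf q)=0$, $p_t\ge p_y$ for all $y$, and $q_s>q_t$. This is an existential sentence of polynomial length.

For hardness, take an ETR-INV instance in variables $y_1,\dots,y_m$, and let $k=2m$. Include in $\mathbf G$ the polynomials $16m(x_i+x_{m+i})-1$ for $i\in[m]$. On their zero set in $X_k$, the quantities $\frac12+24m\,x_i$ range independently over $[\frac12,2]$. Substitute these for the $y_i$ in each equation, clear denominators, and add the resulting polynomials to $\mathbf G$. Let $F=1$. By Theorem 5(a), the code is calibrated if and only if the instance has no solution. ∎

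This reduction spreads its zeros over many rows. The next result, proved in Appendix B, shows that Theorem 4 cannot be extended by even one row unless P = NP.

**Theorem 9** *Deciding calibration is coNP-hard for code matrices that have at most one zero per column and all zeros in two rows.*

The span condition of Ramaswamy et al. (2014) comes with a short certificate, namely the coefficients that express the loss in terms of the code. Unless NP = coNP, no sufficient condition with polynomial-size, efficiently verifiable certificates covers all the calibrated matrices of Theorem 9.

### 4.3. Regret Transfer Bounds

**Theorem 10** *Let the binary surrogate be regular.*

*(a) Every calibrated code on $n$ classes admits exponent $2^{-20n-70}$, using $\operatorname{decode}^*$. No code admits an exponent greater than $\frac12$.*

*(b) There is an absolute constant $c>0$ such that, for all large $n$, some calibrated code with $n$ rows, $O(n)$ columns and at most one zero per column has $\alpha(\mathbf M)\le2^{-cn}$.*

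*(c) Every rational number in $(0,\frac12]$ equals $\alpha(\mathbf M)$ for some calibrated code with at most one zero per column and all zeros in at most three rows.*

*(d) For the least-squares loss, the optimal exponents of calibrated codes with at most one zero per column are exactly the rational numbers in $(0,\frac12]$.*

Parts (a) and (d) use results from real algebraic geometry and are proved in Appendix C.

**Proof of (b) and (c)** Let $k=2$, $F=x_1^u$ and $G_1=x_1^v$, with integers $1\le u\le v$. By Theorem 5 and part (a), the resulting code is calibrated and has optimal exponent $u/(2v)$.

For (c), use the factorizations $x_1^l=x_1^{l-1}\cdot x_1$, whose only second factor is $x_1$.

For (b), take $u=1$ and $v=2^N$, and use repeated squaring. The system has size $O(N)$, and the optimal exponent is $2^{-N-1}$. To reach exactly $n$ rows with $N=\Omega(n)$, add auxiliary classes $y$ with defining columns $(\{y\},\emptyset)$. The proofs of Lemmas 6 and 7 apply unchanged. ∎

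## 5. Conclusion and Future Directions

For output codes without zeros, consistency for the 0-1 loss is a rank condition, and regular surrogates give a square-root regret bound. Once each learner may ignore one class, deciding consistency is as hard as deciding that a real polynomial system has no solution. The optimal regret exponent can then be exponentially small in the number of classes. Decoding itself remains easy, since one linear programming rule is consistent whenever any rule is.

These are worst-case results for specially built matrices. It would be useful to identify broad families of codes with zeros that keep the square-root rate. We also leave open the base of the exponential in Theorem 10(a) and (b). Finally, we do not know whether an optimal exponent can be irrational for the logistic loss, or for least-squares when columns ignore several classes.

## References

M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *Journal of the ACM*, 69(1), 2022.

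S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 15:1653–1674, 2014.

E. L. Allwein, R. E. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 1:113–141, 2000.

S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034, 2022.

A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

J. Bochnak and J.-J. Risler. Sur les exposants de Łojasiewicz. *Commentarii Mathematici Helvetici*, 50:493–507, 1975.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. In *NeurIPS*, 2021.

T. Hastie and R. Tibshirani. Classification by pairwise coupling. *Annals of Statistics*, 26(2):451–471, 1998.

T.-K. Huang, R. C. Weng, and C.-J. Lin. Generalized Bradley–Terry models and multi-class probability estimates. *JMLR*, 7:85–115, 2006.

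D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

G. Kumoi. When is product decoding of ECOC MAP-consistent? Pair structure and the n-vs-rest codes. arXiv:2611.33044, 2026.

A. Mao, M. Mohri, and Y. Zhong. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968, 2024.

T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*. Springer, 1988.

M. Mossé, D. Ibeling, and T. Icard. Is causal reasoning harder than probabilistic reasoning? *Review of Symbolic Logic*, 17(1), 2024.

A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

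P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

H. G. Ramaswamy, B. Srinivasan Babu, S. Agarwal, and R. C. Williamson. On the consistency of output code based learning algorithms for multiclass learning problems. In *COLT*, pages 885–902, 2014.

A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. *JMLR*, 8:1007–1025, 2007.

T.-F. Wu, C.-J. Lin, and R. C. Weng. Probability estimates for multi-class classification by pairwise coupling. *JMLR*, 5:975–1005, 2004.

M. Zhang, H. G. Ramaswamy, and S. Agarwal. Convex calibrated surrogates for the multi-label F-measure. In *ICML*, 2020.

## Appendix A. Proof of Theorem 4

**Proof** Let $g$ be the row containing the zeros. For $s,t\in[n]$ and $\gamma\in\mathbb R$, consider the following linear system $\mathcal L_{s,t}(\gamma)$ in $(\mathbf p,\mathbf w)$:
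$$\mathbf p,\ \mathbf p+\mathbf w\in\Delta_n,\qquad p_t\ge p_y\ \ \forall y,\qquad p_s+w_s>p_t+w_t,\qquad w_g=\gamma(1-p_g),$$
$$w(A_j)=0\ \text{ if }g\in S_j,\qquad w(A_j)+\gamma\,p(A_j)=0\ \text{ if }g\notin S_j .$$
By (6), any solution has $\delta(\mathbf p,\mathbf p+\mathbf w)=0$, and so shows that $\mathbf M$ is not calibrated.

Conversely, suppose $\delta(\mathbf p,\mathbf q)=0$ and $t\in\operatorname{top}(\mathbf p)\setminus\operatorname{top}(\mathbf q)$. Each $\omega_j$ is bilinear and alternating, so $\delta$ vanishes on every pair of points of the segment from $\mathbf p$ to $\mathbf q$. Replace $\mathbf p$ by the last point of this segment at which $t$ is a most likely class. Then some $s$ has $p_s=p_t$ and $w_s>w_t$. Since two classes share the maximum, $p_g\le\frac12$. Put $\gamma_0=w_g/(1-p_g)$. For every $\epsilon\in(0,1]$, the pair $(\mathbf p,\epsilon\mathbf w)$ solves $\mathcal L_{s,t}(\epsilon\gamma_0)$. So the system is feasible either at $\gamma=0$ or for all small $\gamma$ of one sign.

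Feasibility of a system of linear equations and weak or strict inequalities is determined by the signs of the minors of its augmented matrix, since these determine the associated oriented matroid (Björner et al., 1999). Our augmented matrix has $2n+1$ columns and entries in $\{0,\pm1,\pm\gamma\}$. Each minor is thus an integer polynomial in $\gamma$ whose coefficients have absolute sum at most $D=(2n+1)!$. For $0<|\gamma|\le1/D$, its lowest nonzero term, if there is one, dominates the sum of the others.

Hence feasibility is constant on $(0,1/D]$ and on $[-1/D,0)$. It suffices to test $\mathcal L_{s,t}(\gamma)$ for all $s,t$ and for $\gamma\in\{0,\pm1/D\}$. These are at most $3n^2$ linear programs of polynomial bit length. ∎

## Appendix B. Proof of Theorem 9

**Proof** We reduce 3-SAT to non-calibration. Take a formula in $m$ variables. By adding a dummy variable, we may assume that one clause requires the first variable to be true.

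*Step 1: one quadratic inequality.* This step follows the idea of Matsui (1996). Consider the polytope in variables $y_i\in[0,1]$ and $Y_{ij}$, $i<j$, defined by
$$\max(0,\,y_i+y_j-1)\le Y_{ij}\le\min(y_i,y_j)$$
and by requiring the literal values ($y_i$ or $1-y_i$) in each clause to sum to at least 1. Put
$$\xi=\sum_i3^iy_i,\qquad \zeta=\sum_i9^iy_i+2\sum_{i<j}3^{i+j}Y_{ij}-1 .$$
On the polytope $y_1=1$, so $\xi>0$. We claim that the formula is satisfiable if and only if $\xi^2>\zeta$ somewhere on the polytope.

A satisfying assignment with $Y_{ij}=y_iy_j$ gives $\xi^2=\zeta+1$. For the converse, let $V_j=y_j(1-y_j)$. The bounds on $Y_{ij}$ imply $|Y_{ij}-y_iy_j|\le V_j$. Therefore
$$\zeta+1-\xi^2=\sum_j9^jV_j+2\sum_{i<j}3^{i+j}(Y_{ij}-y_iy_j)\ge\sum_j3^jV_j\Big(3^j-2\sum_{i<j}3^i\Big)=\sum_j3^{j+1}V_j .$$
If $\xi^2>\zeta$, then every $V_j<\frac19$, so no $y_j$ lies in $[\frac13,\frac23]$. Each clause has a literal of value at least $\frac13$, and hence greater than $\frac23$. Rounding gives a satisfying assignment.

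Introduce a nonnegative slack variable for each inequality. Scale all variables so that their sum is at most $\frac1{16}$, and add one more that brings the sum to $\frac1{16}$. The polytope becomes $Q=\{\mathbf x\in X_k:\mathbf G(\mathbf x)=0\}$, where the $G_i$ are integer polynomials of degree at most one. Using $1=16\sum_ix_i$, write $\xi=\sum_i\xi_ix_i$ and $\zeta=\sum_i\zeta_ix_i$. Replace $(\xi,\zeta)$ by $(\epsilon\xi,\epsilon^2\zeta)$ for a small rational $\epsilon>0$ of polynomial bit length, so that
$$0<\xi\le\beta,\qquad|\zeta|\le\beta\qquad\text{on }Q,\qquad\text{where }\beta=\frac1{32(k+5)}.$$

*Step 2: the code.* Build the code of Theorem 5 for $\mathcal N=\{x_1,\dots,x_k\}$, this $\mathbf G$, and $F=1$. Abbreviate $a_{x_i},b_{x_i}$ to $a_i,b_i$. Add two new classes, 6 and 7, and define
$$\mathbf c'=\sum_i\xi_i(\mathbf e_{b_i}-\mathbf e_4)-\mathbf e_4-\mathbf e_6,$$
$$\mathbf c''=\sum_i\xi_i(\mathbf e_{b_i}-\mathbf e_4-\mathbf e_{a_i})-\sum_i\zeta_i(\mathbf e_{b_i}-\mathbf e_4)-\mathbf e_7 .$$
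After clearing denominators, add the tests $(\mathbf c',\emptyset)$, $(\mathbf c',5)$, $(\mathbf c'',\emptyset)$ and $(\mathbf c'',5)$. The matrix has polynomial size and at most one zero per column. All its zeros lie in rows 4 and 5.

*Step 3: if the code is not calibrated, the formula is satisfiable.* Let $\delta(\mathbf p,\mathbf q)=0$ and $t\in\operatorname{top}(\mathbf p)\setminus\operatorname{top}(\mathbf q)$. Follow the proof of Lemma 6 with $\delta=0$. In Case 1, the new tests with $g=\emptyset$ also force $w_6=w_7=0$ once the coordinates at $4$, $a_i$ and $b_i$ vanish. So that case gives $\operatorname{reg}(\mathbf q,t)=0$ and cannot occur.

In Case 2 we obtain $\tau\ne0$ and $\mathbf x\in Q$ with
$$p_{b_i}-p_4=x_i,\qquad p_{a_i}=(1-p_4)x_i .$$
The same equations hold for $\mathbf q$, because $w_{b_i}=\tau$ and $w_{a_i}=-\tau x_i$. Since $w_5=\tau\ne0$, the four new tests and (6) show that $\mathbf c'$ and $\mathbf c''$ are orthogonal to both $\mathbf p$ and $\mathbf q$. Thus
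$$p_6=\xi(\mathbf x)-p_4\ge0,\qquad p_7=\xi(\mathbf x)p_4-\zeta(\mathbf x)\ge0,$$
and likewise for $\mathbf q$. As $p_4\ne q_4$, the number $\sigma=\min(p_4,q_4)$ is less than $\xi(\mathbf x)$. Hence $\xi(\mathbf x)^2>\xi(\mathbf x)\sigma\ge\zeta(\mathbf x)$, and the formula is satisfiable.

*Step 4: if the formula is satisfiable, the code is not calibrated.* Take $\mathbf x\in Q$ with $\xi(\mathbf x)^2>\zeta(\mathbf x)$, and choose $\sigma\in(0,\xi(\mathbf x))$ with $\xi(\mathbf x)\sigma>\zeta(\mathbf x)$. Define $\mathbf p$ and $\mathbf v$ by the table in the proof of Lemma 7, using this $\sigma$, together with
$$p_6=\xi(\mathbf x)-\sigma,\qquad v_6=-1,\qquad p_7=\xi(\mathbf x)\sigma-\zeta(\mathbf x),\qquad v_7=\xi(\mathbf x).$$
The mass assigned so far outside $\{1,2\}$ is at most $\frac3{16}+(k+5)\beta<\frac14$. Divide the remainder equally among class 3 and the auxiliary classes, and complete $\mathbf v$ as in Lemma 7.

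The original tests vanish as in that lemma, since $\mathbf G(\mathbf x)=0$. The new tests vanish because $\mathbf c'$ and $\mathbf c''$ are orthogonal to $\mathbf p$ and $\mathbf v$. Every coordinate with $p_y=0$ also has $v_y=0$, so $\mathbf p\pm\theta\mathbf v\in\Delta_n$ for small $\theta>0$. By (P2), these two distributions have $\delta=0$. Their most likely classes are 1 and 2 respectively. By Theorem 1, the code is not calibrated. ∎

## Appendix C. Proof of Theorem 10(a) and (d)

We use two known results. Let $K\subset\mathbb R^l$ be a polytope. Let $f,h$ be polynomials of degree at most $D$, where $D\ge2$, such that $h$ vanishes at every zero of $f$ in $K$.

- (Ł1) There are $C$ and $N\le(8D)^{2(l+7)}$ with $|h|^N\le C|f|$ on $K$ (Basu and Mohammad-Nezhad, 2022, Theorem 1).
- (Ł2) The infimum of the real numbers $N>0$ for which such a $C$ exists is rational (Bochnak and Risler, 1975).

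Let $\mathbf M$ be calibrated. For $s\ne t$, we apply these results to
$$K_{s,t}=\{(\mathbf p,\mathbf q):t\in\operatorname{top}(\mathbf p),\ s\in\operatorname{top}(\mathbf q)\},\qquad f=\sum_j\omega_j^2,\qquad h=q_s-q_t .$$
On $K_{s,t}$ we have $h=\operatorname{reg}(\mathbf q,t)\in[0,1]$ and $\delta^2\le f\le d\,\delta^2$. By Theorem 1, $f=0$ implies $h=0$.

**Proof of (a)** Apply (Ł1) with $l=2n$ and $D=4$. This gives (5) with $1/\alpha=32^{2(2n+7)}=2^{20n+70}$, and Lemma 2 proves the first claim.

The second claim follows by the argument of Frongillo and Waggoner (2021). Let $\mathbf p$ and $\mathbf q$ be the uniform distribution plus and minus $\epsilon(\mathbf e_1-\mathbf e_2)$. Then $\operatorname{top}(\mathbf p)=\{1\}$ and $\operatorname{reg}(\mathbf q,1)=2\epsilon$. Columns with $A_j=\emptyset$ or $A_j=S_j$ contribute nothing to $R(\mathbf q,\boldsymbol\eta(\mathbf p))$. By (R2), the others contribute $O(\epsilon^2)$. So (3) forces $\alpha\le\frac12$. ∎

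**Proof of (d)** By (a) and (c), it remains to show that $\alpha(\mathbf M)$ is rational. We first prove the converse of Lemma 2 in this setting. Suppose $\mathbf M$ admits exponent $\alpha$.

Consider the pairs in which one distribution has a coordinate $g$ of size at least $\frac34$, while $g$ is not the unique most likely class of the other. These pairs form a compact set. By Theorem 1, $\delta$ is positive on this set, and so is bounded away from zero there. For any other pair with a coordinate of size at least $\frac34$, the left side of (5) is zero. So (5) holds, for a suitable constant, on all pairs with such a coordinate.

Now let all coordinates of $\mathbf p$ and $\mathbf q$ be less than $\frac34$, and let $t\in\operatorname{top}(\mathbf p)$. By continuity of both sides of (5), we may assume $\operatorname{top}(\mathbf p)=\{t\}$. Each column has at most one zero, so $p(S_j),q(S_j)\ge\frac14$. Hence
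$$R(\mathbf q,\boldsymbol\eta(\mathbf p))=\sum_j\frac{4\,\omega_j^2}{p(S_j)^2\,q(S_j)}\le256\,d\,\delta^2 ,$$
and (3) yields (5).

Thus $\mathbf M$ admits exponent $\alpha$ exactly when (5) holds. It follows that $1/\alpha(\mathbf M)$ is the largest of the finitely many infima in (Ł2), taken over the polytopes $K_{s,t}$. This number is rational. ∎
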